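# Input-Output OOMs under Finite-State Input Policies

Claude

*Autonomous unpublished manuscript*

*Counting, up to a bounded error, the parameters of a generic model that closed-loop data determine*

## Summary

An input policy that is not complete withholds part of a controlled stochastic process from the data. This report determines how large that part is when the process is a generic $d$-dimensional input-output OOM and the policy is a finite-state controller, with a deterministically updated memory that can return to its initial state. The input and output alphabets are arbitrary, with at least two symbols each.

Every automaton that accepts all histories of the controller gives an upper bound on the number of model parameters that the data determine. We prove that the least of these bounds is attained up to an error independent of $d$. It follows that a controller with $N$ states is of one of two kinds. Either, for every $d$, the exact closed-loop probabilities and at most $N^3$ further probabilities identify almost every model among those of dimension at most $d$, or at least $d^2-O(d)$ further probabilities are needed.

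## Contents

1. Introduction
   - 1.1 Policies, automata and notation
2. The linear system of an automaton
   - 2.1 Changes of the model that the data do not show
   - 2.2 The closure of an automaton
3. Counting the parameters
   - 3.1 Raising the dimension by one
   - 3.2 The counting theorems
   - 3.3 Completing the data
4. Examples
5. Conclusion

References

## 1 Introduction

Data from a controlled system are produced jointly by the system and by the policy that feeds it inputs. In his report on input-output observable operator models (IO-OOMs, [5]), Thon [14] observes that an unrestricted controlled process can be recovered exactly when the policy is *complete*, so that every input is possible after every history. He names the role of the input policy as a main open topic. Controllers in operation are rarely complete, and many are deterministic. An IO-OOM, however, has only finitely many parameters, so one may ask how many of them such a controller reveals.

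We answer this for generic models and finite-state controllers. Suppose an automaton with $N$ states and $E$ edges accepts every history that the controller can produce. Then the data determine at most

$$E d^2-\frac{E}{|O|}\,d-N(d^2-d)+d-1 \tag{1}$$

parameters of a $d$-dimensional model with output alphabet $O$. Our main result (theorem 1) is that the minimum of (1) over all such automata is the true number, up to an error bounded independently of $d$. The error cannot be removed in general.

Two consequences follow. Enlarging a finite-state policy reveals either boundedly many or quadratically many new parameters (theorem 2). The number of additional probabilities needed to identify the model is likewise bounded or quadratic (theorem 3).

Learning from non-blind policies was studied for predictive state representations in [1]. Recent guarantees for POMDPs use uniformly random inputs [11] or coverage assumptions on the policy [15], and [9] shows that a policy may visit every state and still fail to separate two models. Classes of inputs that identify generic bilinear systems are given in [12]. The closest precedent for our question concerns linear systems in closed loop, where identifiability without external excitation depends on the order of the controller relative to that of the model [4]. Here, in contrast, one fixed controller can serve for all dimensions. We know of no earlier count of this kind for IO-OOMs or POMDPs.

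The proof draws on two outside sources. Automata correspond to subgroups of a free group [13], and in that language the rank formula in proposition 2 follows from a theorem of Jaikin-Zapirain [6]. We derive it, with the refinements we need, from an ordering of the free group, a device we take from Mineyev [8]. The passage to finite matrices uses a theorem of Derksen and Makam [2]. Neither applies directly to our problem, in which the operators act by conjugation and obey stochastic constraints. Section 3.1 bridges this gap.

### 1.1 Policies, automata and notation

Let $A$ and $O$ be finite sets of inputs and outputs with $|A|,|O|\ge2$, and let $S=A\times O$. Elements of $S$ are called letters, and words over $S$ carry a bar. Let $\Theta_d$ be the real affine space of structures $\mathcal M=((\tau_s)_{s\in S},w_0)$, with $d\times d$ matrices $\tau_s$ and $w_0\in\mathbb R^d$, such that

$$\text{(i)}\quad \mathbb 1w_0=1,\qquad\qquad \text{(ii)}\quad \mathbb 1\sum_{o\in O}\tau_{a,o}=\mathbb 1\quad\text{for all } a\in A.$$

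Here $\mathbb 1$ is the row of ones. For $\bar h=s_1\dots s_t$ put $\tau_{\bar h}=\tau_{s_t}\cdots\tau_{s_1}$ and $P_{\mathcal M}(\bar h)=\mathbb 1\tau_{\bar h}w_0$. The structure is an IO-OOM if $P_{\mathcal M}\ge0$, and two structures are *equivalent* if they have the same function $P_{\mathcal M}$.

The structures with positive entries form an open subset of $\Theta_d$. They are $d$-state POMDPs in which the next state and the output are drawn jointly. "Almost every" refers to Lebesgue measure, and "generic" means outside a proper algebraic subset.

An input policy $P_i$ and an IO-OOM $\mathcal M$ generate the process $P_i\cdot P_{\mathcal M}$ (see [14]). Two models therefore generate the same process exactly when they agree on the *support* $L=\{\bar h: P_i(\bar h)>0\}$.

**Definition 1.** For $L\subset S^*$, let $v_d(L)$ be the largest number of algebraically independent polynomials on $\Theta_d$ among the functions $\mathcal M\mapsto P_{\mathcal M}(\bar h)$, $\bar h\in L$. Equivalently, $v_d(L)$ is the rank of their differentials at a generic point.

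**Definition 2.** An *automaton* $C$ consists of a finite set $Q$ of states, a start state $q_0$, a nonempty set $A(q)\subset A$ for each state $q$, and an edge from $q$ to a state $qs$ for each $s\in A(q)\times O$. We require that every state, including $q_0$, is reached from $q_0$ by some nonempty word.

The words that can be read from $q_0$ form the language $L(C)$, and $C$ *accepts* $L$ if $L\subset L(C)$. We write $N(C)$ and $E(C)$ for the numbers of states and edges, $p_d(C)$ for the number (1), and

$$c(C)=E(C)-N(C)$$

for its leading coefficient. A policy is *finite-state* if its support is $L(C)$ for some automaton $C$.

Such a policy may randomize among the inputs in $A(q)$. It is deterministic if all these sets are singletons.

To interpret (1), give each edge its own operator, impose (ii) for every state and each of its inputs, subtract a change of basis fixing $\mathbb 1$ at every state, and add the starting vector.

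## 2 The linear system of an automaton

### 2.1 Changes of the model that the data do not show

Let $Q_s$ be the set of states at which the letter $s$ can be read. It depends only on the input in $s$.

**Definition 3.** A *congruence* on $C$ is an equivalence relation on $Q$ such that $q\sim q'\Leftrightarrow qs\sim q's$ for all $s$ and all $q,q'\in Q_s$. Given a vector space $U$ with invertible linear maps $U_s$, the *system of* $(C,\sim)$ is

$$x_{qs}-x_{q's}=U_s\,(x_q-x_{q'})\qquad\text{for all } s \text{ and all } q\sim q' \text{ in } Q_s, \tag{2}$$

with unknowns $x_q\in U$. Solutions are always taken modulo the families that are constant on classes. If $\sim$ has a single class, we omit it and speak of the *system of* $C$.

We abbreviate (2) to $\Delta^+x=U_s\,\Delta x$. Merging the classes gives an automaton $C/{\sim}$ that accepts $L(C)$ and on which every letter acts injectively. For the single class we get the one-state automaton $C_0$ with the inputs that $C$ uses.

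Choose one reference state in each class, and one in each nonempty intersection of a class with a set $Q_s$. Then (2) has

$$n=N(C)-N(C/{\sim})\ \text{ unknowns},\qquad e=E(C)-E(C/{\sim})\ \text{ equations}.$$

In particular $n-e=c(C/{\sim})-c(C)$. For the single class, (1) gives

$$p_d(C_0)-p_d(C)=(n-e)d^2-\Big(n-\frac e{|O|}\Big)d. \tag{3}$$

**Definition 4.** Let $U$ be the space of $d\times d$ matrices, with $U_sX=\tau_sX\tau_s^{-1}$. Then $k_d(C,\sim)$ denotes the dimension of the space of solutions of (2) with $\mathbb 1X_q=0$ for all $q$, at generic operators satisfying (ii).

The dimension of a kernel is smallest at generic parameters. Hence any choice of invertible complex operators satisfying (ii) gives an upper bound on $k_d$.

**Proposition 1.** *For every automaton $C$ and congruence $\sim$:*

*(a) $v_d(L(C))=p_d(C_0)-k_d(C)$;*

*(b) $v_d(L(C))\le p_d(C)$;*

*(c) $0\le v_d(L(C/{\sim}))-v_d(L(C))\le k_d(C,\sim)$.*

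*Proof.* Write $w_{\bar h}=\tau_{\bar h}w_0$.

*Spanning:* For generic $\mathcal M$ and each state $q$, the vectors $w_{\bar h}$ with $\bar h$ leading to $q$ span $\mathbb R^d$, and so do the rows $\mathbb 1\tau_{\bar u}$ with $\bar u$ readable from $q$. For each of these claims one example suffices.

Take $w_0$ uniform and $\tau_s=\operatorname{diag}(\pi_1(s),\dots,\pi_d(s))$, with points $\pi_i$ in the affine space defined by $\sum_o\pi(a,o)=1$ for all $a$. On this space a word of length $t$ defines the polynomial $\pi(s_1)\cdots\pi(s_t)$, of degree exactly $t$. Both sets of words contain words of $d$ different lengths. Their polynomials are linearly independent, so their values at suitable points $\pi_1,\dots,\pi_d$ form an invertible matrix.

*Part (a):* Only the operators of inputs used by $C$ matter. Together with $w_0$ they have $p_d(C_0)+d^2-d$ free parameters. Consider a tangent vector, denoted by a dot, with $\dot P(\bar h)=0$ for all $\bar h\in L(C)$.

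For each $q$ form an invertible matrix $\Pi_q$ from $d$ rows $\mathbb 1\tau_{\bar u}$ as above. If $\bar h$ leads to $q$, the derivative of $\Pi_qw_{\bar h}$ vanishes. So $\dot w_{\bar h}=X_qw_{\bar h}$ with $X_q=-\Pi_q^{-1}\dot\Pi_q$. Differentiating $\mathbb 1w_{\bar h}$ and $w_{\bar hs}=\tau_sw_{\bar h}$, and using that the $w_{\bar h}$ span, we get

$$\mathbb 1X_q=0,\qquad \dot\tau_s=X_{qs}\tau_s-\tau_sX_q\quad(q\in Q_s),\qquad \dot w_0=X_{q_0}w_0. \tag{4}$$

The system of $C$ says precisely that the middle expression does not depend on $q$.

Conversely, let $X$ solve this system with $\mathbb 1X_q=0$. Then (4) defines a vector tangent to (i) and (ii). Induction on $\bar h$ gives $\dot w_{\bar h}=X_qw_{\bar h}$. Hence $\dot P=0$ on $L(C)$, and the tangent vector determines $X$. The constant families contribute $d^2-d$ dimensions, so the kernel of the differential has dimension $k_d(C)+d^2-d$.

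*Part (b):* There are $n(d^2-d)$ scalar unknowns and $ed^2$ scalar equations $\Delta^+X\,\tau_s-\tau_s\Delta X=0$. For a fixed input and pair of states, multiply these equations by $\mathbb 1$ and sum over the outputs. By (ii) the result is $0=0$. This gives $ed/|O|$ independent dependencies, so $k_d(C)$ is at least the right side of (3).

*Part (c):* A solution of the system of $C$ also solves that of $(C,\sim)$. It becomes zero there exactly when it comes from a solution of the system of $C/{\sim}$. Thus $0\le k_d(C)-k_d(C/{\sim})\le k_d(C,\sim)$, and (a) applies. $\square$

### 2.2 The closure of an automaton

We first solve (2) with noncommuting indeterminates in place of matrices. The free group $F$ on $S$ has a total order that is invariant under multiplication on both sides. The formal series $\sum_{g\in F}\lambda_gg$ with complex coefficients and well-ordered support form a division ring $\mathcal D$ [10].

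Let $\nu(x)$ be the least element of the support of $x$, with $\nu(0)=\infty$. Then $\nu(x+y)\ge\min(\nu(x),\nu(y))$ and $\nu(sx)=s\,\nu(x)$. By the system *over* $\mathcal D$ we mean (2) with $U=\mathcal D$ and $U_sx=sx$. Its solutions form a right vector space over $\mathcal D$.

**Lemma 1.** *Let $x$ be a nonzero solution of the system of $(C,\sim)$ over $\mathcal D$. Write $q\approx q'$ if $q\sim q'$ and $x_q=x_{q'}$. Then $\approx$ is a congruence, and*

$$c(C/{\approx})\le c(C/{\sim})-1.$$

*If equality holds, then $\sum t_qx_q\ne0$ for every nonzero complex vector $t$ that is indexed by the states of $C/{\approx}$ and has sum zero on each class of $\sim$.*

*Proof.* That $\approx$ is a congruence follows from (2). After replacing $C$ by $C/{\approx}$, we may assume that the $x_q$ within each class are distinct. We have $n\ge1$ and must show $e\le n-1$.

*Nodes:* For $g\in F$, the relation $\nu(x_q-x_{q'})\ge g$ divides each class into *balls*. The relation $\nu(x_q-x_{q'})>g$ divides each ball into *branches*. A *node* is a pair $\beta=(\text{ball},g)$ whose ball has at least two branches. Its *level* is $g$, and its *weight* $\omega(\beta)$ is the number of branches minus one.

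For every nonempty subset $Z$ of a class,

$$|Z|-1=\sum_\beta\max\big(0,\ \#\{\text{branches of }\beta\text{ that meet }Z\}-1\big). \tag{5}$$

This follows by induction, on splitting $Z$ at the least value of $\nu$ among its differences. Let $\omega_s(\beta)$ be the summand in (5) with $Q_s$ in place of $Z$. Applying (5) to the classes, and to their nonempty intersections with the $Q_s$, gives

$$n=\sum_\beta\omega(\beta),\qquad e=\sum_\beta\sum_s\omega_s(\beta).$$

*A graph on the nodes:* Let $\beta$ have level $g$ and suppose $\omega_s(\beta)>0$. By (2), the states $qs$, for $q\in Q_s$ in the ball of $\beta$, lie in a single ball of level $sg$, and different branches go to different branches. This ball thus gives a node $\beta'$, and

$$\omega_s(\beta)\le\min(\omega(\beta),\omega(\beta')).$$

Draw an arc with label $s$ from $\beta$ to $\beta'$.

Each node has at most one outgoing arc with a given label. It also has at most one incoming arc with that label. Indeed, if $qs$ and $q's$ lie in one ball of level $sg$, then $q\sim q'$, and (2) puts $q$ and $q'$ in one ball of level $g$.

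So a path that ignores directions and never backtracks spells a reduced word, and multiplies the level by that word. The two ends of a nonempty such path therefore have different levels. In particular the graph is a forest.

*The count:* Root each tree at a node of largest weight, and charge each arc to its end farther from the root. This gives

$$e\le n-\sum_{\text{roots}}\omega(\beta)\le n-1.$$

If $e=n-1$, there is one tree and all weights are one. It has $n$ nodes, and their levels are distinct. Taking at each node a difference $x_q-x_{q'}$ between its two branches yields $n$ series with distinct values of $\nu$. These are linearly independent over $\mathbb C$. The vectors $t$ with sum zero on each class form a space of dimension $n$, so $t\mapsto\sum t_qx_q$ is injective on it. $\square$

**Definition 5.** Write $q\equiv q'$ if $x_q=x_{q'}$ for all solutions of the system of $C$ over $\mathcal D$. The automaton $B=C/{\equiv}$ is the *closure* of $C$.

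**Proposition 2.** *Let the system of $C$ have a $j$-dimensional solution space over $\mathcal D$, and let $B$ be the closure of $C$.*

*(a) $c(B)=c(C_0)-j$, and this is the minimum of $c(C/{\sim})$ over all congruences.*

*(b) The system of $(C,\equiv)$ has only the zero solution over $\mathcal D$.*

*(c) The equations of the system of $B$ are independent over $\mathcal D$. They remain so when one equation $\sum t_qx_q=0$ is added, where $t$ is any nonzero complex vector on the states of $B$ with sum zero.*

*Proof.* Solutions for a quotient $C/{\sim}$ are solutions for $C$. Counting their unknowns and equations gives $j\ge c(C_0)-c(C/{\sim})$.

Let $Z_j$ be the whole solution space. Given $Z_i$ with $i\ge1$, choose $x^{(i)}\in Z_i$ and states with $x^{(i)}_q\neq x^{(i)}_{q'}$, and put $Z_{i-1}=\{x\in Z_i:x_q=x_{q'}\}$. Let $\sim_i$ relate the states on which all members of $Z_i$ agree. Then $\sim_0$ has one class and $\sim_j$ is $\equiv$.

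Since $Z_i=Z_{i-1}\oplus x^{(i)}\mathcal D$, lemma 1 applies to $x^{(i)}$ and $\sim_{i-1}$, with refinement $\sim_i$. So $c$ drops by at least one in each of the $j$ steps. By the first paragraph it drops by exactly one each time. This proves (a).

A nonzero solution in (b) would contradict (a), by lemma 1.

The system of $B$ has a solution space of dimension $j=n-e$, so its equations are independent. Given $t$ as in (c), let $i$ be the least index for which $t$ has nonzero sum on some class of $\sim_i$. Then $i\ge 1$, and the equality case of lemma 1 gives $\sum t_qx^{(i)}_q\ne0$. So the added equation is independent of the others. $\square$

*Remark 1.* The closure can be computed in polynomial time. We have $q\equiv q'$ exactly when adding the equation $x_q=x_{q'}$ leaves the rank over $\mathcal D$ unchanged. This rank is the noncommutative rank [7], which is computable in deterministic polynomial time [3].

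## 3 Counting the parameters

### 3.1 Raising the dimension by one

We use the following result of Derksen and Makam [2]. Let $\Lambda_0,\dots,\Lambda_m$ be complex $r\times r$ matrices. Suppose that there are no subspaces $V,V'$ with $\dim V'<\dim V$ and $\Lambda_iV\subset V'$ for all $i$. Then for every $b\ge\max(1,r-1)$ there are $b\times b$ matrices $W_i$ for which $\sum_i\Lambda_i\otimes W_i$ is invertible.

**Lemma 2.** *Let $\Lambda_0$ and $\Lambda_s$, $s\in S$, be complex matrices such that $\Lambda_0+\sum_s\Lambda_ss$ has rank $r$ over $\mathcal D$. For $b\ge r$ and generic $b\times b$ matrices $W_s$, the matrix $\Lambda_0\otimes I+\sum_s\Lambda_s\otimes W_s$ has rank at least $rb$.*

*Proof.* Choose an $r\times r$ submatrix that is invertible over $\mathcal D$. It admits no subspaces $V,V'$ as above, so the cited result applies. We may perturb $W_0$ to be invertible and then multiply by $I\otimes W_0^{-1}$. $\square$

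Fix $(C,\sim)$. For a tuple $W=(W_s)$ of invertible complex $b\times b$ matrices, let $\operatorname{Sol}(W)$ be the solution space of (2) with $U=\mathbb C^b$ and $U_s=W_s$. Row vectors with $\Delta^+y\,W_s=\Delta y$ correspond to $\operatorname{Sol}(W^{-\top})$. Note that $W^{-\top}$ is generic when $W$ is.

**Definition 6.** Let $u_s$, $s\in S$, be row vectors of length $b$ with $\sum_ou_{a,o}=0$ for all $a$. Let $\kappa(b)$ be the generic, and hence least, dimension of the space of families of $b\times b$ matrices $Y_q$ with

$$\Delta^+Y\,W_s=W_s\,\Delta Y,\qquad u_s\,\Delta Y=0. \tag{6}$$

As in (2), the equations range over all $s$ and all $q\sim q'$ in $Q_s$, and families constant on classes are factored out.

The advantage of (6) is that the $W_s$ are unconstrained.

**Lemma 3.** *For generic $W$ of size $b$, we have $k_{b+1}(C,\sim)\le\kappa(b)+\dim\operatorname{Sol}(W)$.*

*Proof.* Use a basis in which $\mathbb 1=(1,0,\dots,0)$, and take $(W,u)$ generic. The operators below satisfy (ii), and the unknowns with $\mathbb 1X_q=0$ have the form shown:

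$$\tau_s=\frac1{|O|}\begin{pmatrix}1&u_s\\0&W_s\end{pmatrix},\qquad X_q=\begin{pmatrix}0&0\\x_q&Y_q\end{pmatrix}.$$

The lower left block of $\Delta^+X\,\tau_s=\tau_s\,\Delta X$ says that $x\in\operatorname{Sol}(W)$. When $x=0$, the two blocks on the right are the equations (6). $\square$

We now treat the two situations produced by proposition 2.

**Proposition 3.** *If the system of $(C,\sim)$ has $n$ unknowns and only the zero solution over $\mathcal D$, then $k_d(C,\sim)\le n^2(n+1)$ for all $d$. If it has only the zero solution for some nonzero scalars $U_s\in\mathbb C$, then $k_d(C,\sim)=0$ for all $d$.*

*Proof.* For $d\le n+1$, the number $nd(d-1)$ of scalar unknowns is within the first bound.

Let $b\ge n$ and take $(W,u)$ generic. By lemma 2, $\operatorname{Sol}(W)=\operatorname{Sol}(W^{-\top})=0$. We claim that $\kappa(b+1)\le\kappa(b)$. Choose nonzero numbers $\gamma_s$ with $\sum_o\gamma_{a,o}=0$, and consider (6) in size $b+1$ with

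$$W'_s=\begin{pmatrix}W_s&0\\0&1\end{pmatrix},\qquad u'_s=(u_s,\gamma_s),\qquad Y'_q=\begin{pmatrix}Y_q&x_q\\y_q&\xi_q\end{pmatrix}.$$

The off-diagonal blocks force $x=0$ and $y=0$. Then $Y$ solves (6), and the scalars $\xi_q$ satisfy $\Delta^+\xi=\Delta\xi$ and $\gamma_s\Delta\xi=0$. Both sides of (2) thus vanish for $\xi$, so $\xi$ solves (2) whatever the $U_s$ are. In particular it is a solution over $\mathcal D$, and so it is zero. This proves the claim.

Lemma 3 now gives $k_{b+1}\le\kappa(b)\le\kappa(n)\le n^3$.

Under the second hypothesis, multiples of the identity show that $\operatorname{Sol}(W)=0$ for generic $W$ of every size. The family $\xi$ vanishes because it solves the scalar system. The same induction then starts from $\kappa(0)=0$. $\square$

**Proposition 4.** *If $B$ is the closure of an automaton, then $p_d(B)-v_d(L(B))$ is bounded as a function of $d$.*

*Proof.* Let the system of $B$ have $n$ unknowns and $e$ equations. Put $j=n-e$ and $e'=e-e/|O|$. If $n=0$, the claim follows from proposition 1(a), so let $n\ge1$.

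*Solutions can be prescribed along row vectors:* Let $b\ge b_1=|S|n^2+n$. We claim that, for generic $W$ and generic rows $\ell_s$ ($s\in S$), the space $\operatorname{Sol}(W)$ has dimension $jb$ and the map

$$\operatorname{Sol}(W)\to(\mathbb C^Q/\text{constants})^S,\qquad x\mapsto\big((\ell_sx_q)_{q\in Q}\big)_{s\in S}, \tag{7}$$

is onto. Together these say that one matrix has full row rank, so an example suffices.

We construct tuples $W^1,\dots,W^n$ of size $n$, solutions $x^i\in\operatorname{Sol}(W^i)$ and rows $\ell^i$ such that the vectors $(\ell^ix^i_q)_q$ are a basis of $\mathbb C^Q/\text{constants}$. Given the first $i-1$ of these vectors, choose $t\ne0$ with sum zero that annihilates them. By proposition 2(c) and lemma 2, the system enlarged by $\sum t_qx_q=0$ has full row rank at a generic $W^i$ of size $n$. So there are $x^i$ and $\ell^i$ with $\ell^i\sum t_qx^i_q\ne0$, and the new vector is independent of the earlier ones.

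The direct sum of the $W^i$, with the row $(\ell^1,\dots,\ell^n)$, makes one component of (7) onto. Take one copy of this sum for each $s$, and fill up with a generic block of size at least $n$. This is the required example.

*The induction step:* Let $b\ge b_1$. Take $W$, $u$ and column vectors $z_s$ generic. For $\varepsilon\ne0$, consider (6) in size $b+1$ with

$$W'_s=\begin{pmatrix}W_s&\varepsilon z_s\\0&1\end{pmatrix},\qquad u'_s=(u_s,0),\qquad Y'_q=\begin{pmatrix}Y_q&x_q\\y_q&\varepsilon\xi_q\end{pmatrix}.$$

After the lower right block is divided by $\varepsilon$, the equations read

$$\begin{aligned}
\Delta^+Y\,W_s&=W_s\Delta Y+\varepsilon z_s\Delta y, & u_s\Delta Y&=0,\\
\Delta^+x+\varepsilon\,\Delta^+Y\,z_s&=W_s\Delta x+\varepsilon^2z_s\Delta\xi, & u_s\Delta x&=0,\\
\Delta^+y\,W_s&=\Delta y, & \Delta^+y\,z_s+\Delta^+\xi&=\Delta\xi.
\end{aligned}$$

For small $\varepsilon$, the dimension of the solution space is at most its value at $\varepsilon=0$. There the three lines decouple.

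- The first line has $\kappa(b)$ independent solutions.
- In the second line, $x\in\operatorname{Sol}(W)$. Each input has $|O|-1$ freely chosen rows $u_s$, so by (7) the conditions $u_s\Delta x=0$ have rank $e'$. This leaves dimension $jb-e'$.
- In the third line, $y$ ranges over $jb$ dimensions and $\xi$ over $n$. Letters act injectively on the states of $B$. So (7), applied to $W^{-\top}$ and the $z_s^\top$, shows that the $e$ quantities $\Delta^+y\,z_s$ can take arbitrary values. This leaves dimension $jb+n-e=jb+j$.

Hence $\kappa(b+1)\le\kappa(b)+j(2b+1)-e'$.

*Conclusion:* Summing gives $\kappa(b)\le jb^2-e'b+O(1)$. By lemma 3,

$$k_d(B)\le\kappa(d-1)+j(d-1)\le jd^2-(j+e')d+O(1).$$

Since $j+e'=n-e/|O|$, this is the right side of (3) up to a bounded term. Proposition 1(a) and (b) finish the proof. $\square$

### 3.2 The counting theorems

The main theorem now follows by combining the propositions.

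**Theorem 1.** *There is a constant $K$, depending only on $|A|$ and $|O|$, with the following property. Let $L=L(C)$ be the support of a finite-state policy, where $C$ has $N$ states, and let $B$ be the closure of $C$. Then for every $d$,*

$$p_d(B)-N^3-K\ \le\ v_d(L)\ \le\ \min\{p_d(B'):B'\text{ accepts }L\}\ \le\ p_d(B).$$

*In particular $v_d(L)=r(L)\,d^2+O(d)$, where $r(L)=c(B)$ is the least value of $c$ among all automata that accept $L$.*

*Proof.* The upper bounds follow from proposition 1(b). Propositions 1(c), 2(b) and 3 give

$$v_d(L(B))-v_d(L)\le N(N-1)^2. \tag{8}$$

Proposition 4 bounds $p_d(B)-v_d(L(B))$ by a constant depending on $B$. Since $N(B)(|O|-1)\le c(B)\le|S|-1$, only finitely many closures exist for given alphabets, and we take the largest constant. The last statement follows by comparing leading coefficients. $\square$

Inequality (8) also concerns policies that were never run. Every probability in $L(B)$ is an algebraic function of the closed-loop probabilities and fewer than $N^3$ others. The next theorem compares two finite-state policies in general.

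**Theorem 2.** *Let $L\subset L'$ be supports of finite-state policies. If $r(L)=r(L')$, then $v_d(L')-v_d(L)$ is bounded in $d$. Otherwise it equals $(r(L')-r(L))\,d^2+O(d)$.*

*Proof.* Only the first statement remains. Let $L=L(C)$, and let $B'$ be the closure of an automaton for $L'$. Run $B'$ alongside $C$, and let $C^*$ consist of the reachable pairs of states, with the input sets of $C$.

Let $\bar g$ be a nonempty word leading $C$ back to its start. All powers of $\bar g$ are accepted by $B'$, whose letters act injectively. So some power also leads $B'$ back to its start. Thus $C^*$ is an automaton with language $L$, and having the same $B'$-component is a congruence $\sim$ on it.

The quotient $C^*/{\sim}$ is the part of $B'$ that $L$ uses. Each unused state has at least two unused outgoing edges, so a proper part would have $c<c(B')=r(L)$. This is impossible, and therefore $C^*/{\sim}=B'$.

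By lemma 1 and the minimality of $r(L)$, the system of $(C^*,\sim)$ has only the zero solution over $\mathcal D$. Propositions 1(c) and 3 now bound $v_d(L(B'))-v_d(L)$, and $L'\subset L(B')$. $\square$

### 3.3 Completing the data

A parameter count identifies a model only up to finitely many alternatives. We show that the probability of one more word removes them all.

**Definition 7.** A set $H\subset S^*$ *completes* $L$ in dimension $d$ if, for almost every IO-OOM $\mathcal M\in\Theta_d$, each IO-OOM of dimension at most $d$ that agrees with $\mathcal M$ on $L\cup H$ is equivalent to $\mathcal M$.

**Proposition 5.** *Let $L\subset S^*$ and $f=v_d(S^*)-v_d(L)$. The smallest set that completes $L$ in dimension $d$ has $f$ or $f+1$ elements.*

*Proof.* Suppose $|H|<f$, so that $v_d(L\cup H)<v_d(S^*)$. By the constant rank theorem, through a generic $\mathcal M$ with positive entries there passes a curve on which the probabilities in $L\cup H$ are constant and some other probability is not. Near $\mathcal M$ this curve consists of IO-OOMs. So $H$ does not complete $L$.

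*Reduction to finitely many alternatives:* Fix $\mathcal M\in\Theta_d$ whose free coordinates are algebraically independent over $\mathbb Q$. Let $\mathbb K$ be the field generated by all its values $P_{\mathcal M}(\bar h)$. It is finitely generated. We can add $f$ words to $L$ so that $\mathbb K$ is a finite extension of the field $\mathbb K_1$ generated by the values on the enlarged set.

Extend each of the nonidentical embeddings $\mathbb K\to\mathbb C$ over $\mathbb K_1$ to an automorphism of $\mathbb C$, and apply it to $\mathcal M$. This gives complex structures $\mathcal M_1,\dots,\mathcal M_l$. They satisfy (i) and (ii), have invertible operators, and are not equivalent to $\mathcal M$.

*One word separates $\mathcal M$ from all $\mathcal M_i$:* Suppose not. Let $G$ be the Zariski closure in $\mathrm{GL}_d(\mathbb C)^{l+1}$ of the tuples of operators that words have in $\mathcal M,\mathcal M_1,\dots,\mathcal M_l$. A closed submonoid of an algebraic group is a subgroup. Its identity component $G^\circ$ is irreducible and normal, of finite index $m$, and the tuples of words that lie in $G^\circ$ are dense in it.

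So for one of the alternatives, say $\mathcal M'=((\tau'_s),w'_0)$, we have

$$\mathbb 1gw_0=\mathbb 1g'w_0'\quad\text{throughout }G^\circ,$$

where $g$ and $g'$ are the components belonging to $\mathcal M$ and $\mathcal M'$.

The matrices $g$ include all $\tau_s^m$. For two letters with different inputs, the entries of the two operators are algebraically independent, so their $m$-th powers generate the full matrix algebra. Hence the vectors $gw_0$ span $\mathbb C^d$, as do the rows $\mathbb 1g$. The matrix $(\mathbb 1g_1g_2w_0)_{g_1,g_2}$ has rank $d$, so the primed vectors and rows span as well. As in the equivalence theorem of [14], the assignment $gw_0\mapsto g'w'_0$ defines an invertible $\sigma$ with

$$g'=\sigma g\sigma^{-1},\qquad w_0'=\sigma w_0,\qquad \mathbb 1\sigma=\mathbb 1.$$

Because $G^\circ$ is normal, conjugation by $\tau_s$ and conjugation by $\sigma^{-1}\tau'_s\sigma$ agree on all $g$. So $\sigma^{-1}\tau_s'\sigma=\zeta_s\tau_s$ for scalars with $\zeta_s^m=1$. Condition (ii) for both structures gives

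$$\sum_o(\zeta_{a,o}-1)\,\mathbb 1\tau_{a,o}=0.$$

The first entries of the rows $\mathbb 1\tau_{a,o}$, $o\in O$, sum to one, and all but one of them are algebraically independent. They are therefore linearly independent over the algebraic numbers. Thus all $\zeta_s=1$, and $\mathcal M'$ is equivalent to $\mathcal M$, a contradiction.

*Conclusion:* The value at a separating word generates $\mathbb K$ over $\mathbb K_1$. Let $H$ consist of this word and the $f$ earlier ones. For each $\bar h$ we get an identity $R_{\bar h}\cdot P(\bar h)=R'_{\bar h}$, where $R_{\bar h}$ and $R'_{\bar h}$ are polynomials with rational coefficients in the values on $L\cup H$, and $R_{\bar h}\neq0$ at $\mathcal M$.

By the choice of $\mathcal M$, these identities hold on all of $\Theta_d$. At almost every point none of the $R_{\bar h}$ vanishes, and there the values on $L\cup H$ determine all others. Models of smaller dimension are covered as well, since they can be padded with coordinates that are never entered. $\square$

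**Theorem 3.** *Let $L$ be the support of a finite-state policy with $N$ states.*

*(a) If no automaton $B$ with $c(B)<|A||O|-1$ accepts $L$, then in every dimension $d$ some set of at most $N^3$ words completes $L$.*

*(b) Otherwise $\delta=|A||O|-1-r(L)$ is a positive integer, and the smallest completing set has $\delta d^2+O(d)$ words.*

*Proof.* In case (a), proposition 2(a) forces $j=0$ and $c(C_0)=|S|-1$. So the closure is the one-state automaton with language $S^*$, and (8) and proposition 5 apply. Case (b) follows from theorem 1 and proposition 5. $\square$

## 4 Examples

Let $A=\{a,b_0,b_1\}$ and $O=\{0,1\}$, so that a complete policy has $r=5$.

Consider first the controller that plays $a$ twice, then plays $b_o$ according to the latest output $o$, and starts over. It has four states and eight edges, so $c=4$. Over $\mathcal D$ its system has the solution $(0,\,1,\,1+s_0,\,1+s_1)$, where $s_o=(a,o)$. These values are distinct, so the automaton is its own closure. By theorem 1 and (3), it leaves $d^2-2d+O(1)$ parameters undetermined.

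Now consider a controller with one more state:

| state | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| input | $a$ | $a$ | $a$ | $b_0$ | $b_1$ |
| next state on output 0 | 2 | 3 | 4 | 1 | 1 |
| next state on output 1 | 1 | 5 | 2 | 1 | 1 |

With all $U_s=1$, its system reads $x_2-x_1=x_3-x_2=x_4-x_3$ and $x_5=x_2=x_3$. This has only constant solutions. By propositions 1, 3 and 5, a single further word completes the data in every dimension.

Some further remarks follow.

*Remark 2 (The smallest deterministic controller).* A deterministic controller with $N$ states has $c=N(|O|-1)$. So case (a) of theorem 3 requires

$$N\ge|A|+k,\qquad k=\Big\lceil\frac{|A|-1}{|O|-1}\Big\rceil.$$

This bound is attained for all alphabets. Fix an input $a$ and an output $o_1$. Let the states $0,\dots,k$ play $a$, with $0$ as the start, and let a state $q_b$ play $b$ for each $b\ne a$. Assign to the inputs $b\neq a$ distinct pairs $(i,o)$ with $0\le i<k$ and $o\ne o_1$, using every $i$. State $i$ moves to $q_b$ on output $o$, and $q_b$ moves to $i+1$ on every output. All other edges lead to $0$.

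The equations for $(a,o_1)$ give $x_0=\dots=x_k$. Comparing the states $i$ and $k$ under $(a,o)$ then gives $x_{q_b}=x_0$. So the second part of proposition 3 applies, and this controller determines all parameters in every dimension.

*Remark 3 (The bounded error is needed).* For large $d$, the minimum in theorem 1 equals $p_d(B)$. Indeed, $p_d(B')\ge c(B')(d^2-d)$, so only the finitely many $B'$ with $c(B')\le c(B)$ compete. Each of these has $p_d(B')\ge p_d(B)-O(1)$, and all these polynomials have the same constant term.

Now let $O=\{0,1\}$, and put $s=(a,0)$, $t=(a,1)$, $s'=(b,0)$ and $t'=(b,1)$. Take six states, starting at $1$, with the edges

$$1s=3,\quad 2s=4,\quad 1s'=2,\quad 3s'=4,\quad 1t=1t'=1,\quad 2t=5,\quad 3t'=6.$$

The states $4$, $5$ and $6$ each play an input of their own and return to $1$.

With $y=(1-s')^{-1}(1-s)$, the family $(0,\,1,\,y,\,y+s,\,t,\,t'y)$ solves the system over $\mathcal D$. Its values are distinct, so this automaton $B$ is its own closure.

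In the matrix system of definition 4, the equations for $s$ and for $s'$ have the same trace. This dependency involves only the output $0$, so it is not among those counted in proposition 1(b). Hence $v_d(L(B))\le p_d(B)-1$ for all $d$.

## 5 Conclusion

For generic IO-OOMs and finite-state input policies, the number of parameters that the closed-loop process determines has been found up to an error independent of the dimension. It is the least parameter count of any automaton that accepts the histories of the policy. For large $d$ this minimum is attained by the closure, which can be computed in polynomial time. Completeness of the policy is thus far from necessary. With a suitable deterministic controller of fewer than $2|A|$ states, one additional probability identifies almost every model of a given dimension.

Several questions remain open:

- In case (a) of theorem 3, the number of undetermined parameters is shown to be bounded. It is shown to be zero only under the scalar condition of proposition 3. We do not know whether it always vanishes for large $d$.
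- The upper bound of theorem 1 holds for arbitrary policies, but our proof of the lower bound needs finite memory.
- The results concern exact probabilities and generic points of $\Theta_d$. They give no sample sizes, and they do not cover lower-dimensional families such as POMDPs whose output depends on the new state alone.
- Proposition 5 gives no efficient way to find the additional words. An efficient choice, together with a learning equation adapted to the closure, could turn theorem 3 into a learning algorithm.
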